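# Exact Reductions of Subnetwork Approximate Linear Programs for Network Revenue Management under Independent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programs (ALPs) for network revenue management have exponentially many constraints. For independent demand and unit consumption, Vossen and Zhang (2013) reduce the affine and separable piecewise linear ALPs to equivalent compact programs. We extend their result to sums of arbitrary basis functions over disjoint subnetworks, with any nonnegative integer consumption matrix. Our reduced program is exact for all data and all bases if no two products that consume a subnetwork differently are connected through the other subnetworks. If this condition fails, then so does exactness for some data, with complete bases and added single-leg products. One designated set of legs can be exempted from the condition, at the cost of a factor equal to its number of states. Under unit consumption, the result covers every separable approximation without assuming concavity, and piecewise linear approximations have exact reductions whose size depends on the number of breakpoints rather than on capacity. In contrast, for two-leg subnetworks in a hub-and-spoke network, every exact linear program with a fare-independent feasible region can require exponential size.

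## 1. Introduction

In network revenue management (RM), a seller accepts or rejects requests for products that draw on shared resources. The associated dynamic program has one state for every vector of remaining capacities. Adelman (2007) substitutes an affine value function into its linear programming formulation and obtains an approximate linear program (ALP), which yields a revenue bound and bid prices. Richer approximations give tighter bounds, but the number of constraints remains exponential.

For two approximations this difficulty can be removed. Assume that demand is independent and that a product uses at most one unit of each leg. Tong and Topaloglu (2014) reduce the affine ALP to a compact program. Vossen and Zhang (2013, Proposition 3) do the same for the separable piecewise linear ALP with a breakpoint at every integer. Kunnumkal and Talluri (2016) show that the latter ALP equals the Lagrangian relaxation of Topaloglu (2009), and Brown and Zhang (2023) derive this equality from a general theory of weakly coupled dynamic programs.

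Later work proposes both cheaper and stronger approximations, for which exactness is less well understood. Meissner and Strauss (2012) use coarse breakpoints in a choice model. Laumer (2023) tracks remaining capacity only when it is scarce, and conjectures that the resulting compact programs are equivalent to their ALPs. Laumer and Barz (2023) group legs into non-separable subnetworks. They prove equivalence for a single subnetwork with a complete basis, and obtain an upper bound in general.

We characterize, for independent demand, when such a reduction is exact. The legs are divided into subnetworks and a possibly empty *core*, each with its own basis functions. The reduced program tracks each subnetwork jointly with the core. A *conflict* is a pair of products that consume some subnetwork differently and are connected through the other subnetworks. Proposition 1 shows that without a conflict, the reduction is exact for all data and all bases. With a conflict, it is inexact for some data, once complete bases are used and single-leg products are added.

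Under unit consumption, single legs never create conflicts. Hence, on every network, any approximation that is non-separable on the core and separable elsewhere has an exact reduction. Its size is polynomial in the horizon, the capacities and the network size whenever the number of core legs is bounded.

The result is also new for coarse separable approximations. The argument of Vossen and Zhang (2013) uses concavity of an optimal approximation, and we show that this property can fail when breakpoints are coarse. Proposition 2 nevertheless gives an exact reduction whose size does not depend on capacities. Proposition 3 proves that a truncated version of their program is exact. This is the type of equivalence conjectured by Laumer (2023).

Conflicts cannot always be overcome by a better formulation. Suppose the two legs of each of \(k\) spokes form a subnetwork. Proposition 4 gives an instance in which every exact linear program with a fare-independent feasible region has \(2^{\Omega(k)}\) inequalities. This bound needs no complexity assumption.

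Several tools in the proofs are standard. Coupling through a common uniform variable is the threshold rounding of submodular optimization (Lovász 1983), and reordering states to expose submodularity appears in Schlesinger (2007). Conditioning on a core and joining distributions along a tree come from graphical models (Pearl 1988); Guestrin et al. (2003) use related ideas to compress ALPs. The recursion in Proposition 3 resembles the threshold policy of Alaei (2014).

Section 2 introduces the programs. Section 3 proves the characterization. Section 4 treats separable approximations, Section 5 proves the lower bound, and Section 6 concludes.

## 2. Model Formulation and Preliminaries

There are \(m\) legs with capacities \(c\in\mathbb Z_+^m\), and \(n\) products. Product \(j\) has fare \(f_j\ge0\) and a nonzero consumption vector \(A^j=(a_{ij})_i\in\mathbb Z_+^m\). *Unit consumption* means that all \(a_{ij}\in\{0,1\}\). In each period \(t=1,\dots,\tau\), independently of the past, at most one request arrives, and it is for product \(j\) with probability \(\lambda_{t,j}\). With remaining capacity \(x\), the feasible actions are
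\[
\mathcal U(x)=\{u\in\{0,1\}^n: u_jA^j\le x\ \ \forall j\}.
\]

### 2.1. Subnetwork Approximations

Partition the legs into a core \(D\), which may be empty, and a family \(\mathcal B\) of subnetworks. A *part* \(P\) is either the core or a subnetwork. A subscript \(P\) denotes restriction to the legs in \(P\). Let
\[
\mathcal X_P=\prod_{i\in P}\{0,\dots,c_i\},\qquad J_P=\{j:A^j_P\ne0\}.
\]
An empty core has one state.

For each \(t\le\tau\) and each part \(P\), let \(\Phi_{t,P}\) be any linear space of functions on \(\mathcal X_P\) that contains the constants. The bases are *complete* if these spaces contain all functions. We use the approximation
\[
v_t(x)\approx\sum_P v_{t,P}(x_P),\qquad v_{t,P}\in\Phi_{t,P},\qquad v_{\tau+1,P}=0.
\]

For a function \(\phi\) on \(\mathcal X_P\), put \(\Delta_j\phi(x)=\phi(x)-\phi(x-A^j_P)\) if \(x\ge A^j_P\), and \(\Delta_j\phi(x)=0\) otherwise. The Bellman residual is
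\[
\rho_t(x,u)=\sum_P\big[v_{t+1,P}(x_P)-v_{t,P}(x_P)\big]+\sum_j\lambda_{t,j}u_j\Big[f_j-\sum_P\Delta_jv_{t+1,P}(x_P)\Big].
\]
The ALP is
\[
\text{(ALP)}\qquad Z=\min_v\Big\{\sum_Pv_{1,P}(c_P):\ \rho_t(x,u)\le0\quad\forall t,\ x\in\mathcal X_t,\ u\in\mathcal U(x)\Big\}.
\]
Here \(\mathcal X_t=\prod_P\mathcal X_{t,P}\), with \(\mathcal X_{1,P}=\{c_P\}\) and \(\mathcal X_{t,P}=\mathcal X_P\) for \(t>1\).

The dual variables for period \(t\) form the distribution of a random pair \((X_t,U_t)\) with \(X_t\in\mathcal X_t\) and \(U_t\in\mathcal U(X_t)\). They sum to one because the spaces contain the constants. The dual is
\[
\text{(D)}\qquad\max\ \sum_{t,j}\lambda_{t,j}f_j\,\mathbb EU_{t,j}
\]
subject to
\[
\mathbb E\phi(X_{t+1,P})=\mathbb E\Big[\phi(X_{t,P})-\sum_j\lambda_{t,j}U_{t,j}\Delta_j\phi(X_{t,P})\Big],\qquad\forall t<\tau,\ P,\ \phi\in\Phi_{t+1,P}.\tag{1}
\]
Its feasible region is a polytope containing the solution \(X_t=c\), \(U_t=0\). Hence its optimal value is \(Z\).

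### 2.2. The Reduced Program

For each period, let \(\Omega_t\) be the set of nonnegative vectors \((\sigma,q,y,h)\) satisfying
\[
\sum_\xi\sigma_\xi=1,\qquad q_{\xi,j}\le\sigma_\xi\mathbf 1\{\xi\ge A^j_D\},\qquad\sum_xy_{\xi,B,x}=\sigma_\xi,\tag{2}
\]
\[
h_{\xi,B,j,x}\le y_{\xi,B,x}\mathbf 1\{x\ge A^j_B\},\qquad\sum_xh_{\xi,B,j,x}=q_{\xi,j}.\tag{3}
\]
The indices range over \(\xi\in\mathcal X_{t,D}\), \(B\in\mathcal B\) and \(x\in\mathcal X_{t,B}\). The index \(j\) ranges over all products in (2) and over \(J_B\) in (3).

For a subnetwork, write \(\bar y_{B,x}=\sum_\xi y_{\xi,B,x}\) and \(\bar h_{B,j,x}=\sum_\xi h_{\xi,B,j,x}\). For the core, write \(\bar y_{D,\xi}=\sigma_\xi\) and \(\bar h_{D,j,\xi}=q_{\xi,j}\). The reduced program is
\[
\text{(D-R)}\qquad Z_R=\max\ \sum_{t,j,\xi}\lambda_{t,j}f_jq_{t,\xi,j}
\]
subject to \((\sigma_t,q_t,y_t,h_t)\in\Omega_t\) for all \(t\), and
\[
\sum_x\phi(x)\bar y_{t+1,P,x}=\sum_x\Big[\phi(x)\bar y_{t,P,x}-\sum_{j\in J_P}\lambda_{t,j}\Delta_j\phi(x)\bar h_{t,P,j,x}\Big]\tag{4}
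\]
for all \(t<\tau\), all parts \(P\), and all \(\phi\) in a basis of \(\Phi_{t+1,P}\). The number of variables and constraints is
\[
O\Big(\tau|\mathcal X_D|\Big[n+\sum_{B\in\mathcal B}(1+|J_B|)\,|\mathcal X_B|\Big]\Big).
\]

## 3. Reduction of Subnetwork ALPs

Let \(G\) be the bipartite graph whose nodes are the subnetworks and the products, with an edge between \(B\) and \(j\) when \(j\in J_B\). The core is not a node.

**Definition.** A *conflict* consists of a subnetwork \(B\) and products \(j,j'\in J_B\) such that \(A^j_B\ne A^{j'}_B\) and some path in \(G-B\) joins \(j\) to \(j'\).

**Proposition 1.** *Fix the consumption matrix, the core and the subnetworks.*

*(i) If there is no conflict, then \(Z_R=Z\) for all capacities, horizons, fares, arrival probabilities and spaces \(\Phi_{t,P}\).*

*(ii) If there is a conflict, then after adding single-leg products there are capacities, a horizon, fares and arrival probabilities for which \(Z_R>Z\) with complete bases. Under unit consumption, the added products also have unit consumption.*

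Adding single-leg products neither creates nor removes conflicts. There is no conflict in any of the following cases, whatever the core:

- Consumption is unit and all subnetworks are single legs.
- The graph \(G\) is a forest.
- For each subnetwork \(B\), all products that use both \(B\) and another subnetwork have the same restriction to \(B\).

We prove part (i) in three steps. Lemma 1 shows that (D-R) is a relaxation. Lemma 2 shows that this relaxation solves the column generation subproblem exactly. Lemma 3 deduces the reverse inequality. Lemma 4 then proves part (ii).

**Lemma 1.** *Every feasible solution of (D) gives a feasible solution of (D-R) of equal value.*

*Proof.* In each period, set
\[
\sigma_\xi=\mathbb P(X_D=\xi),\qquad q_{\xi,j}=\mathbb P(X_D=\xi,U_j=1),
\]
\[
y_{\xi,B,x}=\mathbb P(X_D=\xi,X_B=x),\qquad h_{\xi,B,j,x}=\mathbb P(X_D=\xi,X_B=x,U_j=1).
\]
Then (2) and (3) hold, (1) becomes (4), and the objectives agree. ∎

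### 3.1. The Column Generation Subproblem

Given \(v\), the subproblem for period \(t\) maximizes \(\rho_t(x,u)\). Its counterpart on \(\Omega_t\) is the linear function
\[
R_t=\sum_{j,\xi}\lambda_{t,j}f_jq_{\xi,j}+\sum_{P,x}\Big[\big(v_{t+1,P}(x)-v_{t,P}(x)\big)\bar y_{P,x}-\sum_{j\in J_P}\lambda_{t,j}\Delta_jv_{t+1,P}(x)\bar h_{P,j,x}\Big].
\]

**Lemma 2.** *If there is no conflict, then for every \(v\) and \(t\),*
\[
\max_{\Omega_t}R_t=\max_{x\in\mathcal X_t,\ u\in\mathcal U(x)}\rho_t(x,u).
\]

*Proof.* A state-action pair defines a point of \(\Omega_t\) at which \(R_t=\rho_t(x,u)\). It therefore suffices to take any point of \(\Omega_t\) and construct a random feasible pair with \(\mathbb E\rho_t(X,U)\ge R_t\).

Draw \(X_D\) from \(\sigma\), and condition on a value \(\xi\) with \(\sigma_\xi>0\). Divide the variables indexed by \(\xi\) by \(\sigma_\xi\), and drop this index. We construct \((X_B)_{B\in\mathcal B}\) and \(U\) with three properties:

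(a) \(X_B\) has distribution \(y_B\), and \(\mathbb P(U_j=1)=q_j\).

(b) For each edge \((B,j)\), \(U_j=1\) implies \(X_B\ge A^j_B\).

(c) For each edge \((B,j)\), \(\ \mathbb E[U_j\Delta_jv_{t+1,B}(X_B)]\le\sum_xh_{B,j,x}\Delta_jv_{t+1,B}(x)\).

By (2), (a) and (b), the resulting action is feasible. By (a) and (c), averaging over \(\xi\) gives \(\mathbb E\rho_t\ge R_t\).

*One component.* Partition the edges of \(G\) into biconnected components, counting each bridge as a component. Fix a component \(H\). Two distinct edges \((B,j)\) and \((B,j')\) of \(H\) lie on a common cycle, so \(j\) and \(j'\) are connected in \(G-B\). Since there is no conflict, all products adjacent to \(B\) in \(H\) have the same restriction \(\alpha\) to \(B\). They therefore have the same opportunity cost function \(\delta=\Delta_jv_{t+1,B}\).

Order the states of \(B\) as follows. The states \(x\ge\alpha\) come first, in nondecreasing order of \(\delta(x)\). The remaining states come last. Divide \((0,1]\) into consecutive left-open intervals of lengths \(y_{B,x}\), in this order.

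Draw one uniform variable \(\omega\in(0,1]\) for the whole component. For each subnetwork \(B\) in \(H\), let \(X_B\) be the state whose interval contains \(\omega\). For each product \(j\) in \(H\), let \(U_j=\mathbf 1\{\omega\le q_j\}\).

Property (a) is immediate on \(H\). For an edge \((B,j)\) of \(H\), (3) shows that the states \(x\ge\alpha\) have total mass at least \(q_j\). This gives (b). The event \(\{\omega\le q_j\}\) collects mass \(q_j\) from the cheapest of these states. It thus minimizes \(\sum_xh'_x\delta(x)\) subject to
\[
0\le h'_x\le y_{B,x}\mathbf 1\{x\ge\alpha\},\qquad\sum_xh'_x=q_j.
\]
The vector \(h_{B,j}\) satisfies these constraints, so (c) follows.

*Joining the components.* The biconnected components of a graph can be listed so that each shares at most one node with the union of its predecessors. A shared node has the same distribution in every component containing it, by (a).

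Sample the components in this order, each from its distribution above, conditional on the value at the shared node if there is one. Each component then retains its joint distribution. Sample isolated nodes independently according to (a). Every edge belongs to a component, so (a)–(c) hold throughout \(G\). ∎

The order of the states depends on \(v\) and may differ between components. This is why no concavity is needed.

### 3.2. Reduction

**Lemma 3.** *If there is no conflict, then \(Z_R\le Z\).*

*Proof.* Take a feasible \(v\) for (ALP) and a feasible solution of (D-R). Lemma 2 gives \(R_t\le0\) for every \(t\). Apply (4) with \(\phi=v_{t+1,P}\), and sum over periods and parts. The value function terms telescope, leaving
\[
0\ge\sum_tR_t=\sum_{t,j,\xi}\lambda_{t,j}f_jq_{t,\xi,j}-\sum_Pv_{1,P}(c_P).
\]
Optimizing over both solutions proves the lemma. ∎

Lemmas 1 and 3 prove Proposition 1(i). Their proofs, and that of Lemma 2, are unchanged if each \(\mathcal X_{t,P}\) with \(t>1\) is replaced by a subset containing \(c_P\). We use this in Section 4.1.

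Lemma 2 also describes the entire feasible region of (ALP). Without a conflict, \(v\) is feasible exactly when \(\max_{\Omega_t}R_t\le0\) for all \(t\). Dualizing these maximizations gives a linear system in \(v\) and auxiliary variables, of the same order of size as (D-R). One can therefore recover an optimal \(v\), change the objective, or add side constraints such as concavity, without losing exactness.

### 3.3. Necessity of the Condition

**Lemma 4.** *If there is a conflict, then an instance as in Proposition 1(ii) exists.*

*Proof.* Choose a conflict whose path is shortest. Denote its subnetwork by \(B_0\) and its path by
\[
j_1,B_1,j_2,\dots,B_{r-1},j_r,\qquad r\ge2.
\]
The path has no chord, since a chord would shorten it. No interior product uses \(B_0\): its restriction would differ from that of \(j_1\) or \(j_r\), giving a shorter conflict. Thus each \(B_s\) is used by exactly two of \(j_1,\dots,j_r\).

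*Demand.* The horizon has three stages.

1. In several preparation periods, described below, single-leg products with fare \(M\) are requested.
2. In period \(T\), each of \(j_1,\dots,j_r\) is requested with probability \(1/r\). Product \(j_r\) has fare 3 and the others have fare 1.
3. In period \(T+1=\tau\), a single-leg closing product with fare 2 is requested with probability one.

There is no other demand. Any leg \(i\) not named below has capacity \(\max_ja_{ij}\). It is used only in period \(T\), so it never restricts a sale. The distributions described next are those at the start of period \(T\) when all preparation requests are accepted.

*Preparation of \(B_s\), for \(1\le s<r\).* Let \(\gamma\) and \(\gamma'\) be the restrictions of \(A^{j_s}\) and \(A^{j_{s+1}}\) to \(B_s\).

- If both are positive on some leg \(i\), give that leg capacity \(\max(\gamma_i,\gamma_i')\). In one preparation period, its whole capacity is requested with probability \(1/2\).
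- Otherwise, choose legs \(i,i'\) with \(\gamma_i,\gamma'_{i'}>0\), and give them capacities \(\gamma_i\) and \(\gamma'_{i'}\). In one preparation period, the whole capacity of one of them is requested, each with probability \(1/2\).

In both cases the availability events
\[
F_s=\{X_{T,B_s}\ge\gamma\},\qquad F_s'=\{X_{T,B_s}\ge\gamma'\}
\]
have probability \(1/2\), and they are equal or complementary.

*Preparation of \(B_0\).* Let \(\alpha\ne\beta\) be the restrictions of \(A^{j_1}\) and \(A^{j_r}\) to \(B_0\). Orient the path so that \(\beta\) exceeds \(\alpha\) on some leg. The closing product will request \(d\) units of a leg \(i\in B_0\). Write \(X=X_{T,B_0}\). For \(\gamma\in\{\alpha,\beta\}\), let
\[
\ell_\gamma=\mathbf 1\{X_i\ge d>X_i-\gamma_i\},
\]
which indicates that a sale consuming \(\gamma\) would prevent the closing sale. We arrange that
\[
E_\alpha=\{X\ge\alpha,\ \ell_\alpha=0\}\quad\text{and}\quad E_\beta=\{X\ge\beta\}
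\]
are independent events of probability \(1/2\).

- Suppose there are distinct legs \(i,i'\) with \(\alpha_i>0\) and \(\beta_{i'}>\alpha_{i'}\). Set \(d=\max(\alpha_i,\beta_i)\), \(c_i=2d\) and \(c_{i'}=\beta_{i'}\). In two separate periods, request \(d\) units of \(i\) and \(\beta_{i'}-\alpha_{i'}\) units of \(i'\), each with probability \(1/2\). Then \(E_\alpha=\{X_i=2d\}\) and \(E_\beta=\{X_{i'}=\beta_{i'}\}\).
- Otherwise, \(\alpha\) and \(\beta\) are supported on the same single leg \(i\), with entries \(0<a<b\). Set \(d=b\) and \(c_i=2b\). In one period, request \(b\), \(2b-a\) or \(2b\) units, each with probability \(1/4\). Then \(X_i\) is uniform on \(\{0,a,b,2b\}\), with \(E_\alpha=\{X_i\in\{a,2b\}\}\) and \(E_\beta=\{X_i\in\{b,2b\}\}\).

Under unit consumption the second case cannot occur, and every added product uses one unit.

*The value of (D).* The feasible region of (D) is a polytope that does not depend on \(M\). The coefficient of \(M\) in the objective is at most the expected number \(N_0\) of preparation requests. The policy that accepts all of them attains \(N_0\). Since there are finitely many vertices, an optimal vertex also attains \(N_0\) when \(M\) is large enough.

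Fix such an \(M\) and such a vertex. Because the bases are complete, (1) forces each subnetwork to have the distribution described above in period \(T\).

Write \(U_s=U_{T,j_s}\). The closing revenue is at most \(2\mathbb P(X_{T+1,i}\ge d)\). Applying (1) to \(\phi(x)=\mathbf 1\{x_i\ge d\}\), we bound the revenue of the last two periods by
\[
2\mathbb P(X_i\ge d)+\frac1r\,\mathbb E\Big[U_1(1-2\ell_\alpha)+U_r(3-2\ell_\beta)+\sum_{1<s<r}U_s\Big].
\]
Feasibility gives \(U_1\le\mathbf 1\{X\ge\alpha\}\) and \(U_r\le\mathbf 1_{E_\beta}\). It also gives \(U_s\le\mathbf 1_{F_s}\) and \(U_{s+1}\le\mathbf 1_{F_s'}\) for \(1\le s<r\). The bound is therefore at most
\[
W=2\mathbb P(X_i\ge d)+\frac1r\Big(\frac{r-1}2+\mathbb E\big[\mathbf 1_{E_\beta}(3-2\ell_\beta)\big]\Big).
\]

Equality would require \(U_1=\mathbf 1_{E_\alpha}\) and \(U_r=\mathbf 1_{E_\beta}\) almost surely, and \(\mathbb EU_s=1/2\) for every \(s\). Then \(U_s=\mathbf 1_{F_s}\) and \(U_{s+1}=\mathbf 1_{F_s'}\). Following the path, \(E_\alpha\) and \(E_\beta\) would be equal or complementary up to null sets. This contradicts their independence. Hence \(Z<MN_0+W\).

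*The value of (D-R).* Let each part evolve separately under the following rules.

- All preparation requests are accepted.
- In period \(T\), \(B_0\) opens \(j_1\) on \(E_\alpha\) and \(j_r\) on \(E_\beta\). For \(s\ge1\), \(B_s\) opens \(j_s\) on \(F_s\) and \(j_{s+1}\) on \(F_s'\). All other parts open each \(j_s\) with probability \(1/2\).
- The closing request is accepted whenever possible.
- A product is closed in periods in which it has no demand.

All parts used by product \(j\) open it with the same probability \(q^*_{t,j}\). Let \(\sigma_t\) be the state distribution of the core, and set \(q_{t,\xi,j}=\sigma_{t,\xi}q^*_{t,j}\). Obtain \(y\) and \(h\) by multiplying each subnetwork's state and state-action probabilities by \(\sigma_{t,\xi}\). This solution satisfies (2)–(4) and has value \(MN_0+W\). Thus \(Z_R>Z\). ∎

## 4. Reduction of Separable Approximations

Throughout this section, consumption is unit, the core is empty and the subnetworks are single legs. Proposition 1(i) then applies to every choice of basis functions. For piecewise linear bases, the program can be made smaller.

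### 4.1. Arbitrary Breakpoints

**Proposition 2.** *In this setting, suppose that for each leg \(i\) and all \(t\), every function in \(\Phi_{t,i}\) is affine between consecutive integer breakpoints*
\[
0=b_{i,0}<b_{i,1}<\dots<b_{i,K_i}=c_i,\qquad K_i\ge1.
\]
*Then (ALP) has an exact reduction with \(O\big(\tau\sum_iK_i(1+|J_i|)\big)\) variables and constraints.*

*Proof.* Fix all coordinates of \(x\) except \(x_i\), and let \(x_i\) range over \(\{b_{i,l-1}+1,\dots,b_{i,l}\}\). The set \(\mathcal U(x)\) is constant on this range, because \(x_i\ge1\). Both \(x_i\) and \(x_i-1\) lie in \([b_{i,l-1},b_{i,l}]\), so \(\rho_t(x,u)\) is affine in \(x_i\). It is therefore maximized at an endpoint of the range.

Applying this argument to each leg, we see that (ALP) is unchanged when, for \(t>1\), we take
\[
\mathcal X_{t,i}=\{0\}\cup\{b_{i,l-1}+1,\ b_{i,l}:1\le l\le K_i\}.
\]
These sets contain \(c_i\) and have at most \(2K_i+1\) elements. Also, \(\dim\Phi_{t,i}\le K_i+1\). By the observation after Lemma 3, the corresponding program (D-R) is exact, and it has the stated size. ∎

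### 4.2. Concavity Cannot Be Assumed

With coarse breakpoints, every optimal approximation may fail to be concave. Take one leg with \(c=4\) and breakpoints \(0,2,3,4\), and allow all functions with these breakpoints. There is one product with fare 1, requested with probability \(3/4\) in each of five periods.

Consider a feasible solution of (D), and let \(S\le3\) be its revenue in the first four periods. Taking \(\phi(x)=x\) in (1) gives \(\mathbb EX_5=4-S\). Write \(\pi_{t,k}=\mathbb P(X_t\ge k)\). The functions \(\mathbf 1\{x\ge3\}\) and \(\mathbf 1\{x\ge4\}\) also belong to the space, so
\[
\pi_{t+1,4}\ge\tfrac14\pi_{t,4},\qquad\pi_{t+1,3}\ge\tfrac14\pi_{t,3}+\tfrac34\pi_{t,4}.
\]
Hence \(\pi_{5,4}\ge1/256\) and \(\pi_{5,3}\ge13/256\). On \(\{0,\dots,4\}\) we have
\[
\mathbf 1\{x\ge1\}\le x-2\cdot\mathbf 1\{x\ge3\}-\mathbf 1\{x\ge4\}.
\]
The objective is thus at most \(S+\frac34(4-S-\frac{27}{256})\), which gives \(Z\le3+\frac{687}{1024}\).

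Now let \(v\) be feasible for (ALP), and suppose that \(w=v_5\) is concave. Combining the constraints with \(u=1\) in the first four periods gives
\[
v_1(4)\ge3+\frac{81w(0)+108w(1)+54w(2)+12w(3)+w(4)}{256}.
\]
We have \(2w(3)\ge w(2)+w(4)\) and \(w(0)+w(2)=2w(1)\). The numerator is therefore at least \(21w(0)+228w(1)+7w(4)\). The constraints of the last period give \(w(0)\ge0\) and \(w(1),w(4)\ge3/4\). Consequently,
\[
v_1(4)\ge3+\frac{705}{1024}>Z.
\]
A reduction that imposes concavity would give a strictly weaker bound on this instance.

### 4.3. Tracking Only Scarce Capacity

Fix integers \(1\le L_i\le c_i\). Following the idea of Laumer (2023), let \(\Phi_{t,i}\) be spanned by
\[
1,\qquad\mathbf 1\{x\ge k\}\quad(1\le k<L_i),\qquad(x-L_i+1)^+.\tag{5}
\]
Truncating the program of Vossen and Zhang (2013) at level \(L_i\) gives
\[
\text{(D-T)}\qquad\max\ \sum_{t,j}\lambda_{t,j}f_jq_{t,j}
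\]
subject to
\[
y_{1,i,k}=1\quad(k<L_i),\qquad y_{1,i,L_i}=c_i-L_i+1,
\]
\[
y_{t+1,i,k}=y_{t,i,k}-\sum_{j\in J_i}\lambda_{t,j}(z_{t,i,j,k}-z_{t,i,j,k+1})\qquad(t<\tau),
\]
\[
z_{t,i,j,1}=q_{t,j},\qquad z_{t,i,j,k+1}\le z_{t,i,j,k}\le y_{t,i,k},\qquad0\le q_{t,j}\le1.
\]
Here \(1\le k\le L_i\), \(j\in J_i\) and \(z_{t,i,j,L_i+1}=0\). The symbols \(q\) and \(y\) are reused for this program.

**Proposition 3.** *Under unit consumption and with the bases (5), the optimal value of (D-T) is \(Z\).*

*Proof.* Given a solution of (D), set \(q_{t,j}=\mathbb EU_{t,j}\) and \(z_{t,i,j,k}=\mathbb P(X_{t,i}\ge k,U_{t,j}=1)\). Set \(y_{t,i,k}=\mathbb P(X_{t,i}\ge k)\) for \(k<L_i\), and \(y_{t,i,L_i}=\mathbb E(X_{t,i}-L_i+1)^+\). This is feasible for (D-T) and has the same value.

Conversely, take a feasible solution of (D-T). Fix a leg \(i\) and omit its index. Define
\[
g_t(s)=\sum_{j\in J_i}\lambda_{t,j}\min(q_{t,j},s).
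\]
Both \(g_t(s)\) and \(s-g_t(s)\) are nondecreasing. Moreover, \(g_t(0)=0\), and \(g_t\) is constant on \([1,\infty)\). Set \(\hat y_{1,k}=y_{1,k}\) and \(\hat y_{t,L+1}=0\), and define
\[
\hat y_{t+1,k}=\hat y_{t,k}-g_t(\hat y_{t,k})+g_t(\hat y_{t,k+1}).\tag{6}
\]

*Ordering.* We claim that
\[
1\ge\hat y_{t,1}\ge\dots\ge\hat y_{t,L-1}\ge\min(1,\hat y_{t,L})\ge0.\tag{7}
\]
For \(L=1\), this only asserts that \(\hat y_{t,1}\ge0\). The claim holds at \(t=1\). Suppose it holds at \(t\).

If \(\hat y_{t,L}\ge1\), then the first \(L-1\) entries equal one and remain one, while the last entry remains nonnegative. Otherwise, all entries are ordered in \([0,1]\), and (6) places \(\hat y_{t+1,k}\) between \(\hat y_{t,k+1}\) and \(\hat y_{t,k}\). In either case (7) holds at \(t+1\). Note also that \(\hat y_{t,L}\) is nonincreasing in \(t\).

*Availability.* Let \(C_{t,k}=\sum_{l=k}^Ly_{t,l}\), and define \(\hat C_{t,k}\) in the same way from \(\hat y\). Since \(z_{t,j,k}\le\min(q_{t,j},y_{t,k})\),
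\[
C_{t+1,k}=C_{t,k}-\sum_{j\in J_i}\lambda_{t,j}z_{t,j,k}\ \ge\ C_{t,k}-g_t(C_{t,k}-C_{t,k+1}).
\]
The last expression is nondecreasing in both \(C_{t,k}\) and \(C_{t,k+1}\). Evaluated at \(\hat C\), it equals \(\hat C_{t+1,k}\). Induction gives \(\hat C\le C\).

Suppose that \(\hat C_{t,1}=C_{t,1}\), as holds at \(t=1\). Since \(\hat C_{t,2}\le C_{t,2}\), we obtain
\[
\hat y_{t,1}\ge y_{t,1}\ge q_{t,j},\qquad\forall j\in J_i.\tag{8}
\]
Both \(\hat C_{t,1}\) and \(C_{t,1}\) then decrease by \(\sum_{j\in J_i}\lambda_{t,j}q_{t,j}\), so they remain equal at \(t+1\). Thus (8) holds in every period.

*Coupling.* In period \(t\), use one uniform variable \(\omega\in(0,1]\) for all legs and products. Set
\[
U_{t,j}=\mathbf 1\{\omega\le q_{t,j}\},\qquad X_{t,i}=\sum_{k=1}^{L_i-1}\mathbf 1\{\omega\le\hat y_{t,i,k}\}+\sum_{e=0}^\infty\mathbf 1\{\omega\le\hat y_{t,i,L_i}-e\}.
\]
Then \(X_1=c\) and \(0\le X_t\le c\). By (7), \(\{X_{t,i}\ge k\}=\{\omega\le\hat y_{t,i,k}\}\) for \(k\le L_i\). By (8), \(U_t\in\mathcal U(X_t)\). Furthermore,
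\[
\mathbb E(X_{t,i}-L_i+1)^+=\hat y_{t,i,L_i},\qquad\mathbb P(X_{t,i}\ge k,U_{t,j}=1)=\min(q_{t,j},\hat y_{t,i,k}).
\]
For the nonconstant functions in (5), constraint (1) is therefore exactly (6). We have constructed a solution of (D) with the same \(q\), and hence the same value. ∎

Any relaxation of (D) obtained by adding valid constraints to (D-T) is also exact. The choices \(L_i=1\) and \(L_i=c_i\) recover the two independent-demand reductions in Vossen and Zhang (2013).

## 5. Limits of Reductions for Non-Separable Approximations

Proposition 1(ii) concerns one particular reduced program. We now give a lower bound that applies to other formulations as well.

Consider a hub with \(k\) spokes. Each spoke has an inbound and an outbound leg of capacity one. These two legs form a subnetwork with a complete basis, and the core is empty. There is a local product on each leg. For each \(i\ne l\), a connecting product \((i,l)\) uses the inbound leg of \(i\) and the outbound leg of \(l\). Thus \(n=k(k+1)\).

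The horizon is \(k+1\). In period \(i\le k\), each local product of spoke \(i\) is requested with probability \(1/2\). In the last period, each connecting product is requested with probability \(1/(k(k-1))\).

Write \(Z(f)\) for the ALP value. A *linear reduction* consists of a polyhedron \(Q\) and an affine map \(s\), both independent of the fares, such that
\[
Z(f)=\max_{w\in Q}f^\top s(w),\qquad\forall f\ge0.
\]
All the exact reductions above have this form.

**Proposition 4.** *For even \(k\ge4\), every linear reduction of this ALP has at least*
\[
(3/2)^{k/2-1}-k(k+1)
\]
*inequalities. Moreover, computing \(Z(f)\) for this family is NP-hard, even when all fares are 0 or 1.*

We use one published bound. Let \(\mathrm{CUT}_k\) be the convex hull of the vectors \((\mathbf 1\{\chi_i\ne\chi_l\})_{i<l}\) over \(\chi\in\{0,1\}^k\). This polytope is linearly isomorphic to the correlation polytope on \(k-1\) variables (De Simone 1990). By Kaibel and Weltge (2015), every polyhedron that maps affinely onto it has at least \((3/2)^{k-1}\) inequalities.

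*Proof.* Let \(\mathcal S\) be the set of expected sales vectors \((\sum_t\lambda_{t,j}\mathbb EU_{t,j})_j\) of solutions of (D). Suppose a linear reduction has \(N\) inequalities. The polyhedra \(s(Q)-\mathbb R_+^n\) and \(\mathcal S-\mathbb R_+^n\) have the same support function, so they coincide. Hence \(\mathcal S-\mathbb R_+^n\) has an extended formulation with \(N+n\) inequalities.

Fix all local sales at their maximum value \(1/2\). By (1), each spoke then has exactly one seat in the last period, and it is on either leg with probability \(1/2\). Let \(\chi_i=1\) if the inbound seat remains. Constraint (1) permits every joint distribution of \(\chi\) with these marginals.

Product \((i,l)\) can be open exactly when \(\chi_i=1\) and \(\chi_l=0\). Because the marginals are equal, this event has probability \(\frac12\mathbb P(\chi_i\ne\chi_l)\). Every point of \(\mathrm{CUT}_k\) arises from a distribution with these marginals, since all coordinates can be complemented together with probability \(1/2\).

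Let \(g_{il}\) be the sales of \((i,l)\) multiplied by \(2k(k-1)\). The slice of \(\mathcal S-\mathbb R_+^n\) under consideration is thus
\[
\{g:\ \exists\,\bar g\in\mathrm{CUT}_k\text{ with }g_{il}\le\bar g_{il}\text{ for all }i\ne l\},
\]
where \(\bar g\) is extended symmetrically.

Put \(\kappa=k/2\), and add the equations
\[
g_{i,i+\kappa}=1\quad(i\le\kappa),\qquad g_{il}+g_{i+\kappa,l}=1\quad(i,l\le\kappa,\ i\ne l).
\]
The first group forces \(\chi_{i+\kappa}=1-\chi_i\) almost surely, so \(\bar g_{il}+\bar g_{i+\kappa,l}=1\). The second group then forces \(g_{il}=\bar g_{il}\) for \(i,l\le\kappa\). Conversely, every cut on the first \(\kappa\) spokes extends to a cut satisfying these equations. Projection onto \((g_{il})_{i<l\le\kappa}\) therefore gives \(\mathrm{CUT}_\kappa\). Only equations were added, so \(N+n\ge(3/2)^{\kappa-1}\).

For hardness, take a graph \(\Gamma\) on the spokes. Give fare 1 to all local products and to each \((i,l)\) for which \(\{i,l\}\) is an edge. Give fare 0 to the remaining products. We claim that, for every \(k\ge2\),
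\[
Z(f)=k+\frac{\operatorname{maxcut}(\Gamma)}{k(k-1)}.\tag{9}
\]
By the description above, the right side is the best value among solutions that accept all local requests.

Suppose instead that the request in period \(i\) is rejected with probability \(\eta_i\). Local revenue is then \(k-\sum_i\eta_i\). In the last period, spoke \(i\) has both seats with probability \(\eta_i\), and each one-seat state has probability at most \(1/2\).

Whenever both seats remain, remove one at random so that both one-seat states have probability \(1/2\), and close products that become infeasible. The state changes with probability at most \(\sum_i\eta_i\), so last-period revenue falls by at most this amount. The original last-period revenue was therefore at most \(\operatorname{maxcut}(\Gamma)/(k(k-1))+\sum_i\eta_i\). This proves (9). Unweighted maximum cut is NP-hard (Garey et al. 1976). ∎

A gap already appears with three spokes. When \(\Gamma\) is a triangle, (9) gives \(Z=10/3\). Program (D-R) can accept every local request and open every connecting product with probability \(1/2\), so \(Z_R\ge7/2\).

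The exponential order in Proposition 4 is correct. In any unit-consumption network with \(k\) pairs of unit-capacity legs and a separable remainder, the pairs can be placed in the core. Proposition 1(i) then gives an exact reduction at the cost of a factor \(4^k\).

## 6. Summary and Future Directions

Under independent demand, the absence of conflicts makes the reduced program exact for every choice of subnetwork basis functions. The condition is also necessary, in the sense of Proposition 1(ii). Under unit consumption, it covers all separable approximations together with one arbitrary non-separable core. Piecewise linear approximations need only a constant number of states per breakpoint. For many non-separable pairs, linear reductions can require exponential size.

Two questions remain open here. First, Proposition 1 characterizes the exactness of (D-R), but some partitions with conflicts admit other compact formulations, for example through variable elimination (Guestrin et al. 2003). We have not classified all such partitions. Second, we have not treated customer choice. Opening one product then changes the demand for others, so the product-by-product coupling in Lemma 2 does not apply directly.
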